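# THE PRICE OF TUNING THE OBJECTIVE IN CROSS-LEARNING: A SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Lipschitz bandits with cross-learning, a family of objectives can be hard even though each of its members is easy. We determine how large this effect can be when the objective depends smoothly on $k$ tuning parameters, as it does under reweighting or regularization. If every fixed objective has zooming dimension at most $u>0$, the regret is $\tilde O(T^{(d+1)/(d+2)})$ with $d=u+\min\{\sqrt{ku},k\}$. This exponent is optimal in the worst case over the ambient dimension, even for performative prediction with known losses and one-bit observations. For $u=0$ the regret is $\sqrt T\exp(O(\sqrt{\log T}))$, and a factor of this form is unavoidable already for a scalar model with a changing regularization strength. For a single weight that enters the objective linearly and $0<u<1/2$, the optimal dimension is $u/2+\sqrt{u+u^2/4}$.

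## 1 INTRODUCTION

In performative prediction (Perdomo et al., 2020), deploying a model $\theta$ produces data from an unknown distribution $\mathcal D(\theta)$. These data can be scored under any loss, so they remain useful when the objective changes. Anonymous (2027) formalize this as a Lipschitz bandit with cross-learning. They prove regret $\tilde O(T^{(d+1)/(d+2)})$, where the *cross-context zooming dimension* $d$ measures the actions that are near-optimal for at least one objective. They also show that $d$ is not controlled by the *uniform zooming dimension* $u$, the worst dimension of a single objective. Their lower bound has $u=0$ and $d$ equal to the ambient dimension.

**The problem.** That work is motivated by changes to data weights, regularization strength and production costs. Each of these depends smoothly on a few parameters, whereas its lower bound allows unrelated objectives. We ask how far its guarantee improves in the motivating case.

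**Problem CBST** (Continuous bandit with smooth tuning). *Contexts $c_1,\dots,c_T\in\mathcal C\subseteq[0,1]^k$ are fixed in advance. In round $t$ the learner sees $c_t$ and picks $\theta_t\in\Theta=[0,1]^D$. It then sees rewards $M_t(c)\in[0,1]$ for all $c\in\mathcal C$, with conditional means $m(\theta_t,c)$. The function $m$ satisfies Assumptions 1–3 below. The regret is*
$$\mathcal R_T=\sum\nolimits_{t\le T}\Delta(\theta_t,c_t),\qquad \Delta(\theta,c)=\max\nolimits_{\theta'}m(\theta',c)-m(\theta,c).$$

**Our contributions.** Earlier results place the effective dimension of this problem between $u$ and $u+k$. We show that it equals
$$d^\star=u+\min\{\sqrt{ku},\,k\}.$$

- **Upper bound.** For $u>0$, the cross-context dimension is at most $d^\star$, up to logarithmic factors (Theorem 1). The zooming algorithm attains the resulting rate without knowing $u$ or $k$.
- **Lower bound.** For $u>0$ and every $d<d^\star$, performative problems of sufficiently large ambient dimension force regret $\Omega(T^{(d+1)/(d+2)})$ (Theorem 2).
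- **Dimension zero.** For $u=0$ the polynomial separation of Anonymous (2027) disappears, but $\tilde O(\sqrt T)$ is still impossible. The worst-case rate is $\sqrt T\exp(\Theta(\sqrt{\log T}))$ (Theorems 1 and 3).
- **Linear weights.** For one linear weight and $0<u<1/2$, we find the exact exponent, which is strictly smaller. For $k$ linear weights and $0<u<k/2$, the dimension is within $u/2$ of $d^\star$ (Theorem 4).

## 2 BACKGROUND, HYPOTHESES AND REDUCTION

**Notations.** All norms on $\Theta$ and $\mathcal C$ are sup-norms. We write $\mathcal N_r(A)$ for the least number of sets of diameter at most $r$ that cover $A$, and set
$$\Theta_{c,r}=\{\theta:\Delta(\theta,c)\le r\},\qquad \Theta_r^\cup=\bigcup\nolimits_{c\in\mathcal C}\Theta_{c,r},\qquad \Gamma(r)=\mathcal N_r(\Theta^\cup_r).$$
The growth exponent of $\Gamma$ is the cross-context zooming dimension. Using Euclidean packings instead, as Anonymous (2027) do, changes only multipliers. Constants may depend on $D,k,u,\alpha$, but never on $r$ or $T\ge2$.

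**Assumption 1** (Lipschitz reward). *Each $m(\cdot,c)$ is 1-Lipschitz.*

**Assumption 2** (Smooth tuning). *For all $\theta,\theta'\in\Theta$ and $c,c'\in\mathcal C$,*
$$|m(\theta,c)-m(\theta',c)-m(\theta,c')+m(\theta',c')|\le\|\theta-\theta'\|\,\|c-c'\|.$$

**Assumption 3** (Uniform zooming dimension). *For all $c\in\mathcal C$ and $r\in(0,1]$, $\mathcal N_r(\Theta_{c,r})\le\alpha r^{-u}$.*

The upper bounds allow $\mathcal C$ to be just the set of observed contexts. The lower bounds satisfy the assumptions on all of $[0,1]^k$.

For an integer $\kappa\ge1$, a set of diameter $\kappa r$ splits into $\kappa^D$ sets of diameter at most $r$. Hence
$$\mathcal N_r(\Theta_{c,\kappa r})\le\kappa^D\alpha r^{-u},\qquad \Gamma(r)\le\lceil r'/r\rceil^D\,\Gamma(r')\qquad(r\le r'\le1).\tag{1}$$
In particular, the unit constants in Assumptions 1 and 2 are a normalization: dividing the rewards by a constant changes only $\alpha$.

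**Reduction from performative prediction.** Here the learner observes $Z_t\sim\mathcal D(\theta_t)$ and $M_t(c)=1-\ell_c(Z_t,\theta_t)$ for known losses $\ell_c$. Suppose $\mathcal D$ is $\epsilon$-sensitive, that is, $\epsilon$-Lipschitz in Wasserstein-1 distance. A loss that is $L$-Lipschitz in each argument then has a $(1+\epsilon)L$-Lipschitz performative risk (Jagadeesan et al., 2022). Applying this to $\ell_c$ and to $\ell_c-\ell_{c'}$ gives Assumptions 1 and 2, after rescaling, for every family
$$\ell_c=\ell^0+\sum\nolimits_{i\le k}c_i\ell^i$$
with Lipschitz components. Nonlinear families qualify too, provided $\ell_c-\ell_{c'}$ is $O(\|c-c'\|)$-Lipschitz. Assumption 2 excludes a kink that moves with the context, such as $-\|\theta-c\|$.

**Earlier work.** A single context already forces the rate with $d=u$ (Kleinberg et al., 2008; Bubeck et al., 2011); see Potfer and Perchet (2026) for finer single-objective bounds. In the other direction, Assumption 2 gives $|\Delta(\theta,c)-\Delta(\theta,c')|\le\|c-c'\|$, so covering $\mathcal C$ at scale $r$ and using (1) yields
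$$\Gamma(r)=O(r^{-(u+k)}).\tag{2}$$
Contextual zooming (Slivkins, 2011) attains this dimension without cross-learning when rewards are jointly Lipschitz. Without cross-learning, Lipschitz contexts cost $k$ dimensions even for strongly convex losses (Akhavan et al., 2024). Cross-learning with finitely many arms is due to Balseiro et al. (2019). Approximate solution paths for one linear weight have size $O(r^{-1/2})$ (Giesen et al., 2012), which suggests a price of half a dimension. Our price is smaller for small $u$, and tends to zero with $u$.

## 3 CONTINUOUS BANDIT WITH SMOOTH TUNING

### 3.1 The algorithm

We use CL-ZOOMING (Anonymous, 2027) without its grid. An action is *active* once it has been played. After $n$ plays it has radius $\sqrt{2\log T/n}$ and an empirical mean $\widehat m(\theta,c)$ for every $c$.

If some action lies outside all the closed balls around active actions, the algorithm plays it. Otherwise it plays the active action that maximizes $\widehat m(\theta,c_t)$ plus twice its radius.

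The following form of their guarantee is reproved in Appendix D for completeness.

**Lemma 1.** *Suppose Assumption 1 holds and $\Gamma(r)\le Ar^{-d}$ for all $r\in[T^{-1/2},1]$, where $d\ge0$. Then $\mathbb E[\mathcal R_T]=O(A\,T^{(d+1)/(d+2)}\log T)$.*

### 3.2 Upper bound

**Theorem 1** (Square-root law). *Under Assumptions 1–3 there is a constant $C$ such that the following holds for CL-ZOOMING and all $r\in(0,1]$. If $u>0$, then*
$$\Gamma(r)\le Cr^{-d^\star}\log^C(e/r),\qquad \mathbb E[\mathcal R_T]=\tilde O\big(T^{(d^\star+1)/(d^\star+2)}\big).$$
*If $u=0$, then*
$$\Gamma(r)\le Ce^{C\sqrt{\log(1/r)}},\qquad \mathbb E[\mathcal R_T]\le C\sqrt T\,e^{C\sqrt{\log T}}.$$

*Sketch of proof.* Expand a near-optimal action and its context in binary, to depth $n=\log_2(1/r)$. Suppose digit $j$ of the action is decided by digit $\tau$ of the context. Changing it moves the action by $2^{-j}$ but costs only $2^{-j-\tau}$ in reward. It therefore enlarges the near-optimal set of a *single* context at $\tau$ consecutive scales.

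Assumption 3 allows $us$ such digits at scale $2^{-s}$, a total budget of $un^2/2$. There are only $k$ context digits at each depth, so $x$ context-dependent digits consume at least $x^2/(2k)$ of this budget. Thus $x\le n\sqrt{ku}$, and at most $un$ further digits remain undecided at the last scale.

Appendix A makes this count rigorous through entropy. It uses conditional resampling, a device familiar from Katz and Tao (1999) and Kopparty and Rossman (2011). □

### 3.3 Lower bound

Call a performative instance *one-bit* if its losses are known, Lipschitz and $[0,1]$-valued, each $\mathcal D(\theta)$ is Bernoulli, and $\mathcal D$ is $\frac12$-sensitive. All our lower bounds hold even if the learner knows the whole context sequence.

**Theorem 2** (Lower bound). *Let $k\ge1$, $u>0$ and $0\le d<d^\star$. There exist $D,\alpha$ and $\beta>0$ such that, for every sufficiently large $T$ and every algorithm, some one-bit instance satisfying Assumptions 1–3 has*
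$$\mathbb E[\mathcal R_T]\ge\beta\,T^{(d+1)/(d+2)}.$$

The dimension $D$ of our construction grows as $d$ approaches $d^\star$. Thus $d^\star$ is the best exponent that holds for all ambient dimensions.

*Sketch of proof.* For $u\le k$, the count above is tight only if intervals of scales, with equally many of each length, fill the triangular budget without waste. We view the triangle as a stack of sticks and repeatedly break the longest ones at uniformly random points. This is a discrete form of the splitting of Kakutani (1976), whose spacings are asymptotically uniform (Pyke, 1980). Each piece becomes a block of coordinates whose best value depends on one digit of the context. The full proof is in Appendix B. □

## 4 APPLICATION TO REGULARIZATION AND REWEIGHTING

The losses in Theorem 2 are nonlinear in $c$. The same phenomenon occurs for the simplest changes of objective. Call a one-bit instance *regularized* if $D=k$ and
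$$\ell_c(z,\theta)=\ell^0(z,\theta)+\lambda_0\sum\nolimits_{i\le k}c_i|\theta_i|$$
for a constant $\lambda_0>0$. Only the strengths of the $\ell_1$ penalties change between rounds.

**Theorem 3** (Dimension zero). *Let $D=k=1$ and $u=0$. There are absolute constants $\alpha,\beta>0$ such that, for every sufficiently large $T$ and every algorithm, some regularized instance satisfying Assumptions 1–3 has*
$$\mathbb E[\mathcal R_T]\ge\beta\sqrt T\;2^{\frac12\sqrt{\log_2T}}.$$

On these instances, any fixed strength admits regret $O(\sqrt T\log T)$ by Lemma 1. Varying the strength therefore costs more than every power of $\log T$. By Theorem 1, it costs less than every power of $T$.

**Theorem 4** (Linear weights). *Let $0<u<k/2$ and $d_{\rm lin}=u/2+\sqrt{ku+u^2/4}$.*

*(a) There are $\alpha,\beta>0$ such that, for every sufficiently large $T$ and every algorithm, some regularized instance satisfying Assumptions 1–3 has $\mathbb E[\mathcal R_T]\ge\beta\,T^{(d_{\rm lin}+1)/(d_{\rm lin}+2)}$.*

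*(b) If $k=1$, Assumptions 1–3 hold and $m$ is affine in $c$, then CL-ZOOMING has $\mathbb E[\mathcal R_T]=\tilde O(T^{(d_{\rm lin}+1)/(d_{\rm lin}+2)})$, for every $D$.*

For example, take one weight and $u=1/6$. A fixed weight has rate $T^{7/13}$, and (2) gives $T^{13/19}$ for a changing weight. The optimal rate for a changing weight is $T^{3/5}$, up to logarithms.

*Sketch of proof.* For the lower bounds, we put the candidate models on a Cantor set and let the slope of the risk follow the associated devil's staircase. Each strength finds few models near-optimal, but every model is optimal for some strength. For (b), the best value of the penalty is monotone in its weight, and this yields a recursion for $\Gamma$. Both theorems are proved in Appendix C. □

## 5 CONCLUSION

Under smooth tuning, the difficulty of the individual objectives does control the difficulty of the family. In the worst case, $k$ parameters add $\min\{\sqrt{ku},k\}$ to the zooming dimension. We leave open the exact exponent for a prescribed $D$, and the exact exponent for $k\ge2$ linear weights, which lies in $[d_{\rm lin},d^\star]$ when $0<u<k/2$.

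## A PROOF OF THE UPPER BOUND (THEOREM 1)

Grid cubes are half-open, except along the upper faces of the unit cube, so that they form nested partitions. Entropies are in bits.

**Lemma 2.** *For all integers $\lambda,n,J\ge1$,*
$$\log_2\Gamma(2^{-\lambda n})\le u\lambda n+\frac{u\lambda n^2}{2J}+\frac{k\lambda(J+1)}2+\Big(1+\frac nJ\Big)\log_2\big(\alpha(4J+2)^D\big).$$

*Proof.* Let $\delta=2^{-\lambda}$ and $\Lambda=\log_2(\alpha(4J+2)^D)$. For each grid cube of side $\delta^n$ that meets $\Theta^\cup_{\delta^n}$, choose one pair $(\theta,c)$ with $\theta$ in the cube and $\Delta(\theta,c)\le\delta^n$. Let $Y$ be uniform on these pairs.

Write $A_j$ for the cube of side $\delta^j$ containing the action of $Y$, and $E_\tau$ for the cube of side $\delta^\tau$ containing its context. Then $\log_2\Gamma(\delta^n)\le H(A_n)$. Define
$$h(j,\tau)=H(A_{j+1}\mid A_j,E_\tau).$$
This is nonincreasing in $\tau$. Since $H(E_\tau)\le k\lambda\tau$, the chain rule gives
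$$\sum_{j=0}^{n-1}h(j,\tau)=H(A_n\mid E_\tau)\ge H(A_n)-k\lambda\tau.\tag{3}$$

We claim that for $1\le s\le n$ and $j_0=\max\{0,s-J\}$,
$$\sum_{j=j_0}^{s-1}h(j,s-j)\le u\lambda s+\Lambda.\tag{4}$$

*Step 1: resampling.* Construct a Markov chain $Y^j=(\theta^j,c^j)$ for $j=j_0,\dots,s$. Draw $Y^{j_0}$ from the law of $Y$. Draw $Y^{j+1}$ from the law of $Y$ conditioned on having the same cubes $(A_j,E_{s-j})$ as $Y^j$. Every $Y^j$ then has the law of $Y$.

Put $\bar c=c^{j_0}$. The transition out of $Y^i$ preserves $A_j$ if $i\ge j$, and preserves $E_{s-j}$ if $i\le j$. Consequently, for $j_0\le j<s$,
$$A_j(Y^s)=A_j(Y^j),\qquad\|\theta^{j+1}-\theta^j\|\le\delta^j,\qquad\|c^{j+1}-\bar c\|\le\delta^{s-j}.$$

*Step 2: the last action is near-optimal for the first context.* By Assumption 2 and $\Delta(\theta^{j+1},c^{j+1})\le\delta^n$,
$$m(\theta^j,\bar c)-m(\theta^{j+1},\bar c)\le m(\theta^j,c^{j+1})-m(\theta^{j+1},c^{j+1})+\delta^s\le2\delta^s.$$
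There are at most $J$ transitions, so $\Delta(\theta^s,\bar c)\le(2J+1)\delta^s$. A set of diameter $\delta^s$ meets at most $2^D$ cubes of that side. By (1),
$$H\big(A_s(Y^s)\mid Y^{j_0}\big)\le u\lambda s+\Lambda.$$

*Step 3: the entropies add.* The cube $A_{j_0}(Y^s)$ is determined by $Y^{j_0}$. The chain rule and Step 1 give
$$\begin{aligned}
H\big(A_s(Y^s)\mid Y^{j_0}\big)&=\sum_{j=j_0}^{s-1}H\big(A_{j+1}(Y^{j+1})\mid A_j(Y^j),Y^{j_0}\big)\\
&\ge\sum_{j=j_0}^{s-1}H\big(A_{j+1}(Y^{j+1})\mid Y^{j_0},\dots,Y^j\big)=\sum_{j=j_0}^{s-1}h(j,s-j).
\end{aligned}$$
This proves (4).

*Step 4: double counting.* Sum (3) over $\tau=1,\dots,J$ and group the terms by $s=j+\tau$. For $s\le n$, apply (4). For $n<s<n+J$, use $h(j,s-j)\le h(j,n-j)$ and apply (4) at $n$. Since $\sum_{s=1}^{n+J-1}\min\{s,n\}\le Jn+n^2/2$, we obtain
$$J\,H(A_n)-\frac{k\lambda J(J+1)}2\le u\lambda\Big(Jn+\frac{n^2}2\Big)+(n+J)\Lambda.$$
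Divide by $J$. □

**Proof of Theorem 1.** If $u\ge k$, the bound on $\Gamma$ is (2).

If $0<u<k$, take $\lambda=1$ and $J=\lceil n\sqrt{u/k}\rceil$. Lemma 2 gives $\log_2\Gamma(2^{-n})\le(u+\sqrt{ku})n+O(\log(n+1))$, and (1) extends this to all $r$.

If $u=0$, take $J=1$ and $\lambda=n$. Lemma 2 gives $\log_2\Gamma(2^{-n^2})=O(n)$. For $2^{-(n+1)^2}<r\le2^{-n^2}$, inequality (1) loses only a further factor $2^{D(2n+1)}$.

The regret bounds follow from Lemma 1, with $d=0$ in the last case. □

## B PROOF OF THE LOWER BOUND (THEOREM 2)

### B.1 From designs to regret

Let $r\in(0,1]$ and $L\ge1$. An *$(r,N)$-design with constant $L$* consists of a set $P\subset\Theta$ of $N$ *sites*, at mutual distance at least $r$, and a function $g:\Theta\times[0,1]^k\to[0,L]$. Writing $\bar g(\theta,c)=g(\theta,c)-\min g(\cdot,c)$, we require:

- **(D1)** The function $g/L$ satisfies Assumptions 1 and 2.
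- **(D2)** For each $\theta$ there is a site $p$ with $g(\theta,c)\ge g(p,c)+\|\theta-p\|$ for all $c$.
- **(D3)** For all $c$ and $\rho\in[r,1]$, $\mathcal N_\rho(\{p\in P:\bar g(p,c)\le\rho\})\le L\rho^{-u}$.
- **(D4)** The sites split into groups $P_1,\dots,P_Q$ of equal size $K\ge2$. For each $i$ there is a context $c_i$ with $\bar g(\cdot,c_i)=0$ on $P_i$ and $\bar g(\cdot,c_i)\ge r$ on $P\setminus P_i$.

The next lemma uses the testing argument of Auer et al. (2002).

**Lemma 3.** *Fix such a design, a horizon $T\ge N/r^2$ and the losses $\ell_c(z,\theta)=(z+g(\theta,c))/(L+1)$. For every algorithm, some one-bit instance with these losses satisfies Assumptions 1–3, with $\alpha$ depending only on $L$ and $D$, and has*
$$\mathbb E[\mathcal R_T]\ge\frac{\sqrt{NT}}{128(L+1)}.$$

*Proof.* Let $\eta=\frac14\sqrt{N/T}\le r/4$. The open balls $U_p$ of radius $\eta$ around the sites are disjoint. Independently for each $i$, let $\xi_i=\varnothing$ with probability $1/2$, and otherwise let $\xi_i$ be uniform on $P_i$. Set
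$$\psi(\theta)=\tfrac12\sum_{i:\,\xi_i\ne\varnothing}(\eta-\|\theta-\xi_i\|)_+,\qquad\mathcal D(\theta)={\rm Bernoulli}\big(\tfrac12-\psi(\theta)\big).$$
The contexts cycle through the $Q$ contexts of (D4). The risk is $(\frac12+\Phi)/(L+1)$, where $\Phi=g-\psi$.

*Every draw satisfies the assumptions.* The function $\psi$ is $\frac12$-Lipschitz. Together with (D1), this gives sensitivity and Assumptions 1 and 2.

Let $\theta\in\Theta_{c,\rho}$ and $\bar\rho=\max\{\rho,r\}$. The site $p$ from (D2) satisfies $\Phi(\theta,c)\ge\Phi(p,c)+\|\theta-p\|/2$. Since $0\le\psi\le r$,
$$\|\theta-p\|\le2(L+1)\rho,\qquad\bar g(p,c)\le(L+2)\bar\rho.$$
By (D3) and subdivision, the sites obeying the second inequality are covered by $O(\bar\rho^{-u})$ sets of diameter at most $\bar\rho/2$. If $\rho<r$, each of these sets holds at most one site. So for every $\rho$, these sites are covered by $O(\rho^{-u})$ sets of diameter at most $\rho$. The same then holds for their $2(L+1)\rho$-neighborhood, which is Assumption 3.

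*Missing the bump is costly.* Suppose $\xi_i=p$ and $\theta\notin U_p$. If $\psi(\theta)>0$, then $\theta\in U_{p'}$ for some $p'\notin P_i$, and (D2) and (D4) give $\bar g(\theta,c_i)\ge r-\eta\ge\psi(\theta)$. Thus, whether or not $\psi(\theta)$ vanishes,
$$\Phi(\theta,c_i)\ge\min g(\cdot,c_i)=\Phi(p,c_i)+\eta/2.$$
Hence $\Delta(\theta,c_i)\ge\eta/(2(L+1))$.

*The bumps are hard to find.* For $p\in P_i$, let $S_p$ be the fraction of the rounds with context $c_i$ in which $\theta_t\in U_p$. Let $V_p$ count the visits to $U_p$ in *all* contexts.

The entire feedback of a round is a function of one bit. Moreover, ${\rm kl}(\frac12,\frac12-x)=-\frac12\log(1-4x^2)\le\eta^2$ for $0\le x\le\eta/2$. Given the other coordinates $\xi_{-i}$, the divergence of the transcript under $\xi_i=\varnothing$ from that under $\xi_i=p$ is therefore at most $\eta^2\,\mathbb E[V_p\mid\xi_{-i},\xi_i=\varnothing]$.

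Apply Pinsker's inequality, average over $\xi_{-i}$ with Jensen's inequality, and use $\mathbb E[V_p\mid\xi_i=\varnothing]\le2\mathbb E[V_p]$. This gives
$$\mathbb E[S_p\mid\xi_i=p]\le\mathbb E[S_p\mid\xi_i=\varnothing]+\eta\sqrt{\mathbb E[V_p]}.$$
We have $\sum_{p\in P_i}S_p\le1$ and $\sum_pV_p\le T$. So the average of the left side over all sites is at most $1/K+\eta\sqrt{T/N}\le3/4$.

Each context occurs at least $T/(2Q)$ times, and $\mathbb P(\xi_i=p)=1/(2K)$. The expected regret under the prior is thus at least
$$\frac T{2Q}\cdot\frac1{2K}\cdot\frac N4\cdot\frac\eta{2(L+1)}=\frac{\sqrt{NT}}{128(L+1)}.\qquad□$$

### B.2 Filling the budget

**Lemma 4.** *Let $1\le J\le n-1$. There are weights $w(I)\ge0$ on the integer intervals $I\subseteq\{2,\dots,n\}$ with $|I|\le J$ such that*
$$\sum_{I\ni s}w(I)=s-1\quad(1\le s\le n),\qquad\sum_{|I|=l}w(I)=\omega:=\frac{n(n-1)}{J(J+1)}\quad(1\le l\le J).$$

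*Proof.* Start with the intervals $\{i,\dots,n\}$ for $2\le i\le n$. There is one of each length $1,\dots,n-1$, and $s$ lies in $s-1$ of them. For $l=n-1,\dots,J+1$ in turn, cut every piece of length $l$ at one of its $l-1$ inner gaps, chosen uniformly.

Cutting does not change the number of pieces containing $s$. Suppose each length $1,\dots,l$ has expected multiplicity $x_l$ before step $l$. Afterwards each length $1,\dots,l-1$ has expected multiplicity $x_{l-1}=x_l(1+\frac2{l-1})$. Hence $l(l+1)x_l$ is constant, and equals $n(n-1)$. Let $w(I)$ be the final expected multiplicity of $I$. □

### B.3 Proof of Theorem 2

Let $v=\min\{u,k\}$ and apply Lemma 4 with $J=\min\{n-1,\lceil n\sqrt{v/k}\rceil\}$. Then $v\omega\le k$, and as $n\to\infty$,
$$d_n:=\frac{un+v(J-1)\omega}{n+1}\longrightarrow u+\sqrt{kv}=d^\star.$$
Fix $n$ with $d_n\ge d$ and $J\ge2$. Let $B$ be a large integer and put $r=B^{-(n+1)}$.

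**Sites.** Let $\mathcal I$ be the set of intervals from Lemma 4 of length at least 2. For $I\in\mathcal I$ write $I=\{e_I,\dots,e_I+\tau_I\}$ and $a_I=B^{-e_I}$. An action has one block of $D'=\lceil un\rceil$ coordinates for each $I\in\mathcal I$, and one further block indexed by $*$. Choose
$$X_I\subseteq a_I\{0,\dots,B-1\}^{D'},\quad|X_I|=\lfloor(B-2)^{vw(I)}\rfloor,$$
$$X_*\subseteq r\{0,\dots,B-1\}^{D'},\quad|X_*|=\lfloor B^{un}\rfloor.$$
This is possible because $w(I)\le n$. The set $P=X_*\times\prod_IX_I$ is $r$-separated. Its size satisfies $N\le r^{-d_n}$ and $N=\Omega(r^{-d_n})$.

**Contexts.** Each base-$B$ digit of $c\in[0,1]^k$ is an element of $\{0,\dots,B-1\}^k$. Call it *interior* if it lies in $\{1,\dots,B-2\}^k$. For each $\tau\le J-1$,
$$\prod\nolimits_{\tau_I=\tau}|X_I|\le(B-2)^{v\omega}\le(B-2)^k.$$
So we can fix a map from digits to $\prod_{\tau_I=\tau}X_I$ whose restriction to interior digits is onto. Applying it to the $\tau$-th digit of $c$ defines $x_I(c)\in X_I$. This value is constant on grid cubes of side $B^{-\tau_I}$.

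For $y\in X_I$, put $\phi_{I,y}(c)={\rm dist}(c,\{c':x_I(c')=y\})$. This function is 1-Lipschitz, takes values in $[0,1]$, and vanishes when $y=x_I(c)$.

**Loss.** Define
$$g(\theta,c)={\rm dist}(\theta_*,X_*)+\sum_{I\in\mathcal I}\Big[3\,{\rm dist}(\theta_I,X_I)+\sum_{y\in X_I}(a_I-2\|\theta_I-y\|)_+\,\phi_{I,y}(c)\Big].$$
At a site, $g(p,c)=\sum_Ia_I\phi_{I,p_I}(c)$. The minimum of $g(\cdot,c)$ is therefore zero, and $\bar g=g$. We check the design conditions with $L$ independent of $B$.

*(D1).* Within a block, the tents have disjoint open supports. Each bracket is therefore at most 4 and 5-Lipschitz in $\theta$. Its difference between contexts $c$ and $c'$ is $2\|c-c'\|$-Lipschitz.

*(D2).* Choose a nearest point of $X_I$ or $X_*$ in each block. If $y\in X_I$ is nearest to $\theta_I$, at distance $t$, the bracket is at least $3t+(a_I-2t)\phi_{I,y}(c)\ge a_I\phi_{I,y}(c)+t$. Sum over the blocks.

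*(D3).* The case $\rho=1$ is trivial. Otherwise $B^{-s}\le\rho<B^{-s+1}$ for some $1\le s\le n+1$. Consider the values of $p_I$ among sites with $g(p,c)\le\rho$.

- If $s<e_I$, all of $X_I$ has diameter at most $\rho$.
- If $s>e_I+\tau_I$, then $\phi_{I,p_I}(c)<B^{-\tau_I}$. At most $3^k$ context cubes of that side lie this close to $c$, so $p_I$ has at most $3^k$ values.
- If $s\in I$, there are at most $B^{vw(I)}$ values.

For $s\le n$, the set $X_*$ has diameter at most $\rho$. For $s=n+1$, it has at most $B^{un}$ points and no $I$ contains $s$. By Lemma 4, in both cases the product of these covers has size at most
$$3^{k|\mathcal I|}B^{u(s-1)}\le3^{k|\mathcal I|}\rho^{-u}.$$

*(D4).* The groups are $X_*\times\{y\}$ for $y\in\prod_IX_I$. Choose $c_y$ with all digits interior and $x_I(c_y)=y_I$ for all $I$. Then $g(\cdot,c_y)$ vanishes on the group. Because digit $\tau_I+1$ is interior, $c_y$ is at distance at least $B^{-\tau_I-1}$ from every other cube of side $B^{-\tau_I}$. A site with $p_I\ne y_I$ thus has $g(p,c_y)\ge B^{-(e_I+\tau_I+1)}\ge r$.

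Finally, take the largest $B$ with $r^{-(d_n+2)}\le T$. Then $T\ge N/r^2$ and $N=\Omega(T^{d_n/(d_n+2)})$. Lemma 3 gives regret $\Omega(T^{(d_n+1)/(d_n+2)})$. □

## C PROOFS FOR LINEAR WEIGHTS (THEOREMS 3 AND 4)

### C.1 A staircase design

Let $D=k=1$. Take positive numbers with $a_0=1$ and $a_{j+1}\le qa_j$, where $q<1/2$, and put $\gamma=(1-2q)/(1-q)$. For $n\ge1$ define
$$P=\Big\{\sum_{i=1}^nx_ia_i:x\in\{0,1\}^n\Big\},\qquad r=\gamma a_n.$$
A *level-$j$ cluster* is the set of sites with given $x_1,\dots,x_j$; for $j\ge n$ it is a single site. Its diameter is at most $\sum_{i>j}a_i\le(1-\gamma)a_j$. For $j\le n$, consecutive level-$j$ clusters are separated by gaps of length at least $\gamma a_j$. In particular, $P$ is $r$-separated and $N=2^n$.

Let $l$ be the largest integer with $a_l2^{-l-1}\ge a_n$, so that $0\le l<n$. The groups $P_1,\dots,P_Q$, with $Q=2^l$, are the level-$l$ clusters from left to right.

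Define a nonincreasing step function $F$ as follows. On the convex hull of $P_i$ it equals $c_i:=1-(i-\frac12)/Q$. On the gap to the right of $P_i$ it equals $1-i/Q$. Set
$$G_c(\theta)=c\theta-\int_0^\theta F,\qquad g(\theta,c)=1+G_c(\theta)+2\,{\rm dist}(\theta,P).$$
The losses of Lemma 3 are then regularized.

The function $G_c$ is convex, 1-Lipschitz and minimized at a site. Conditions (D1) and (D2) follow for any $L\ge4$. Also, $G_{c_i}$ is constant on the hull of $P_i$ and has slopes $\mp1/(2Q)$ on the adjacent gaps. Every other site thus has $\bar g(p,c_i)\ge\gamma a_l2^{-l-1}\ge r$, which is (D4).

For (D3), fix $c$ and $\rho\in[r,1]$. Let $j$ be the largest index in $\{0,\dots,l\}$ such that $j=0$ or $\rho\le\gamma a_j2^{-j}$. Then
$$\rho>\gamma a_{j+1}2^{-j-2}.\tag{5}$$
For $j<l$ this follows from the maximality of $j$. For $j=l$ it follows from $\rho\ge\gamma a_n$ and the maximality of $l$.

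The set $\{G_c\le\min G_c+\rho\}$ is an interval. Suppose $j\ge1$ and this interval contains the $i$-th gap between level-$j$ clusters. On that gap $F=1-i2^{-j}$, so
$$|c-1+i2^{-j}|\,\gamma a_j\le\rho\le\gamma a_j2^{-j}.$$
At most three values of $i$ satisfy this. Hence *the sites with $\bar g(p,c)\le\rho$ lie in at most four level-$j$ clusters*, which is also true for $j=0$. It remains to cover these clusters for each choice of $(a_j)$.

### C.2 Proof of Theorem 3

Take $a_j=2^{-j(j+3)/2}$, so that $a_{j+1}=2^{-j-2}a_j$, $q=1/4$ and $\gamma=2/3$. By (5), $\rho>a_{j+1}2^{-j-3}=a_{j+2}$. A level-$j$ cluster is a union of at most four level-$(j+2)$ clusters, each of diameter less than $\rho$. Thus (D3) holds with $u=0$ and $L=16$.

Here $N/r^2=\frac94\,2^{n^2+4n}\le2^{(n+2)^2}$. Apply Lemma 3 with $n=\lfloor\sqrt{\log_2T}\rfloor-2$. □

### C.3 Proof of Theorem 4(a)

First let $k=1$ and $d=d_{\rm lin}$. Then $0<d<1$ and $u=d^2/(1+d)$. Take $a_j=2^{-j/d}$.

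Splitting a level-$j$ cluster down to level $\lceil d\log_2(1/\rho)\rceil$ covers it by at most $\max\{1,2\rho^{-d}2^{-j}\}$ sets of diameter at most $\rho$. By (5), $2^{-j}=O(\rho^{d/(1+d)})$. The number of sets is therefore $O(\rho^{-d^2/(1+d)})=O(\rho^{-u})$, which is (D3). We obtain designs with $N=\Theta(r^{-d})$ and $L$ independent of $n$.

For general $k$, start from this design with $u/k$ in place of $u$. Use the sites $P^k$, the function $\sum_ig(\theta_i,c_i)$ and products of groups. Conditions (D1)–(D4) hold with constant $kL^k$, since covering numbers are submultiplicative. The number of sites is $\Theta(r^{-d_{\rm lin}})$, because
$$k\Big(\frac u{2k}+\sqrt{\frac uk+\frac{u^2}{4k^2}}\Big)=d_{\rm lin}.$$
Take the largest $n$ with $N/r^2\le T$. Consecutive values of $N/r^2$ have a fixed ratio, so $N=\Theta(T^{d_{\rm lin}/(d_{\rm lin}+2)})$. Lemma 3 completes the proof. □

### C.4 Proof of Theorem 4(b)

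Write $m(\theta,c)=f_0(\theta)+cf(\theta)$ and $d=d_{\rm lin}$. If $\mathcal C$ is a singleton, Assumption 3 and Lemma 1 suffice. Otherwise $f$ is 1-Lipschitz by Assumption 2.

Fix $a,b\in(0,1]$ and put $r=ab$. Give each pair $(\theta,c)$ with $\Delta(\theta,c)\le r$ the label
$$(i,j)=(\lfloor f(\theta)/a\rfloor,\lfloor c/b\rfloor).$$
Since $\Theta_r^\cup\subseteq\Theta_a^\cup$, the first entry takes at most $2\Gamma(a)$ values. The second takes at most $2/b$ values.

Adding the near-optimality inequalities of two such pairs gives $(c-c')(f(\theta')-f(\theta))\le2ab$. So their labels cannot satisfy both $i'\ge i+3$ and $j\ge j'+2$. Within each of the six classes $(i\bmod3,\ j\bmod2)$, the labels therefore form a chain in the coordinatewise order. Each step along a chain increases one of the entries. Hence there are at most $12(\Gamma(a)+1/b)$ labels.

If two pairs share a label, Assumption 2 gives $\Delta(\theta',c)\le2r+ab=3r$. By (1),
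$$\Gamma(ab)\le12\cdot3^D\alpha\,(ab)^{-u}\big(\Gamma(a)+1/b\big).$$
Take $a=r^{1/(1+d)}$ and $b=a^d$, and recall that $u(1+d)=d^2$. The function $\Psi(r)=\max\{1,r^d\Gamma(r)\}$ then satisfies
$$\Psi(r)\le24\cdot3^D\alpha\;\Psi\big(r^{1/(1+d)}\big).$$
After $O(\log\log(4/r))$ iterations the argument is at least $1/2$, where $\Psi\le2^D$. Thus $\Gamma(r)=O(r^{-d}\log^C(e/r))$ for some constant $C$, and Lemma 1 applies. □

## D PROOF OF LEMMA 1

This is the analysis of Kleinberg et al. (2008), as adapted by Anonymous (2027).

Apply the Azuma–Hoeffding inequality to each triple consisting of an activation rank, a number of plays and a context in the sequence. There are at most $T^3$ triples. With probability at least $1-2/T$, every empirical mean is within its radius of the true mean. We work on this event.

In a round without activation, an optimal action is covered by some ball. The largest index is then at least the optimal reward, so the chosen action has gap at most three times its radius. Hence the $n$-th play of any action has gap at most $6\sqrt{\log T/n}$. This also holds for $n=1$, because gaps are at most 1.

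Consider an action with final count $n$ and final radius $\rho=\sqrt{2\log T/n}$. It belongs to $\Theta^\cup_{5\rho}$, and its total regret is at most
$$12\sqrt{n\log T}\le\min\{9n\rho,\ 17\rho^{-1}\log T\}.$$

By the activation rule, the distance between two active actions exceeds the smaller of their final radii. So at most one action has $\rho>1$. For $r\in[T^{-1/2},1]$, the number of actions with $\rho\in(r,2r]$ is at most
$$\mathcal N_r(\Theta^\cup_{10r})\le10^D\,\Gamma(\min\{1,10r\})\le10^DAr^{-d}.$$

Let $r_0=T^{-1/(d+2)}$. Actions with $\rho\le r_0$ contribute at most $9Tr_0$ in total. Summing over the scales $2^ir_0$ and adding the failure event,
$$\mathbb E[\mathcal R_T]\le2+9Tr_0+17\log T\Big(1+10^DA\sum_{i\ge0}(2^ir_0)^{-d-1}\Big)=O\big(A\,T^{(d+1)/(d+2)}\log T\big).\qquad□$$
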